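# Tight Round Complexity Bounds for Learning Graphs from Smooth Signals by Message Passing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The log-degree model is a standard tool for learning static and time-varying graphs from smooth signals. A proximal ADMM is known to solve it at an asymptotically linear rate, but how fast a solver can be has remained unclear. We answer this question for two classes of message-passing methods with unrestricted computation and message size. Let the number of nodes $m$ be large, let $\kappa\ge2$ bound the reciprocal of the smallest normalized degree in the learned graphs, let $\varepsilon\le m^{-2}$ be the target relative error, and put $q=\kappa\log(1/\varepsilon)$. For methods that communicate only along a given graph of candidate edges, the optimal worst-case number of rounds is $\Theta(\min\{m,(mq^2)^{1/3}\})$. For methods that work on the complete graph, may use global aggregates, and treat the nodes symmetrically, it is $\Theta(\min\{m,(mq^2\log(2+m/q))^{1/3}\})$, where the worst case includes time-varying instances. The proximal ADMM belongs to the second class when started from constant vectors. The hard instances come from actual signals, and the lower bound without the extra logarithm holds for both classes on static instances. The upper bounds count rounds rather than arithmetic operations.**

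***Index Terms*—Graph learning, lower complexity bounds, message passing, color refinement, decay of sensitivity**

## I. Introduction

Many signal processing tasks require a graph that has to be estimated from data. A popular principle is to choose the graph on which the observed signals are smoothest, subject to regularization [1], [2]. Wang, Yao, and So [3] placed the main static and time-varying models of this kind in one convex formulation. They proved that a proximal ADMM, called pADMM-GL, eventually converges linearly on every instance. Their analysis does not quantify the contraction factor or the iteration at which the linear phase begins. It is therefore natural to ask how small these quantities can be, for this method or for any other that uses the data in a similar way.

### A. The Graph Learning Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph of *candidate edges* with $m$ nodes, none of them isolated. For each time slot $t\in[T]$ and edge $e=ij$, let $d_e^t$ be the squared Euclidean distance between the data vectors of $i$ and $j$ in that slot. We consider

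$$
\min_{w\ge0}\ \sum_{t=1}^T\Big(2\langle d^t,w^t\rangle+\beta\|w^t\|^2-\alpha\mathbf 1^\top\log(Sw^t)\Big)+\gamma\sum_{(t,t')\in\mathcal M}\|w^t-w^{t'}\|_\nu^\nu. \tag{1}
$$

Here, $S$ is the unsigned node–edge incidence matrix of $\mathcal G$, $\alpha,\beta>0$, $\gamma\ge0$, $\nu\in\{1,2\}$, and $\mathcal M\subseteq[T]\times[T]$.

When $\mathcal G$ is complete, (1) is the formulation in [3]. It includes the static model [2] and the Tikhonov [4], $\ell_1$ [5], and structured [6] temporal regularizers. Incomplete candidate graphs arise in large-scale [7] and distributed [8] graph learning.

### B. Existing Upper and Lower Bounds

Besides pADMM-GL, solvers for (1) or its static case include primal–dual splitting [2], an accelerated dual method with a sublinear guarantee [9], and majorization-minimization [10]. Some of these have been unrolled into trainable networks [11], [12]. All of them alternate operations on edges and nodes with products by $S$ and $S^\top$.

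With $\kappa$ and $q$ as in the abstract and $\kappa\le m$, standard acceleration [13] applied to the reformulation in Section II-A needs $O(\sqrt m\,q)$ iterations. Rates of this form are optimal for general bilinear saddle point problems [14]. However, the instances that prove this have specially chosen coupling matrices. In [3], the matrix $S$ is fixed and satisfies $SS^\top=(m-2)I+\mathbf 1\mathbf 1^\top$. We know of no earlier lower bound for (1).

Two further lines of work are close to ours. The first shows that the effect of a data perturbation in a network optimization problem decays exponentially with graph distance, at a rate governed by spectral quantities [15], [16]. Sharper bounds for inhomogeneous networks are listed as future work in [16].

The second shows that color refinement, which captures the power of message-passing networks [17], yields exact reductions of convex programs once it has stabilized [18]–[20]. Stabilization can take $m-1$ rounds [21], and these results do not bound the error of stopping earlier. Round lower bounds for other problems are given in [22]–[24].

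### C. Our Contributions

We study *local* methods, which communicate only along candidate edges, and *symmetric* methods, which work on the complete graph without node labels. The formulas below assume that $m$ is large, $\kappa\ge2$, and $\varepsilon\le m^{-2}$.

- We construct static instances on which methods of either class need $\Omega(\min\{m,(mq^2)^{1/3}\})$ rounds. Within these classes, this rules out a dimension-free linear guarantee, even with parameters tuned to the instance in the symmetric case.
- We show that the $\ell_1$-regularized time-varying model forces an additional factor $\log^{1/3}(2+m/q)$ on symmetric methods. At most $\log_2m$ time slots are needed.
- We prove matching upper bounds for all $T$ and all regularizers in (1). In particular, the worst-case error of the best local method decays like $\exp(-\Theta(k^{3/2}/(\kappa\sqrt m)))$ for $k\le m/24$ rounds, up to factors polynomial in $m$ and $\kappa$. For $q\le m$, the optimal local round count is thus the two-thirds power of the accelerated one.

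The methods that attain the upper bounds solve auxiliary convex programs. They show that the lower bounds cannot be raised, and we do not propose them as practical solvers.

Several ingredients have classical origins. Our lower bounds are indistinguishability arguments in the tradition of [22]. Our energy inequalities are modeled on Saint-Venant's principle [25], and the counting of layers recalls [26]. Lemma 3 uses Hopcroft's halving argument [27]; see [28] for its role in color refinement. The main new step is an energy inequality along the rounds of color refinement (Lemma 4).

### D. Notation

We write $[T]=\{1,\dots,T\}$ and use $\|\cdot\|$ for the Euclidean norm. An edge vector $w$ has blocks $w_e\in\mathbb R^T$, and a node vector $\lambda$ has blocks $\lambda_i\in\mathbb R^T$. Superscripts denote time slots. The matrix $S$ acts slot by slot, and $\|S\|^2\le2m$. Scalar functions act entrywise, and $\log$ is the natural logarithm. The constants in $O$, $\Omega$, and $\Theta$ are absolute.

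### E. Paper Organization

Section II defines the two classes and states the main theorem. Sections III and IV give the lower and upper bounds, and Section V concludes. The proofs are in the Appendix.

## II. Complexity Framework

### A. Problem Reformulation

We measure weights in units of $\sqrt{\alpha/(2\beta)}$, divide the objective by $\alpha$, and rescale $\gamma$ accordingly. With the *costs* $c:=\sqrt{2/(\alpha\beta)}\,d$, Problem (1) becomes

$$
\min_w\ \sum_{e\in\mathcal E}f_e(w_e)-\sum_{i,t}\log(Sw)_i^t, \tag{2}
$$

where

$$
f_e(x):=\langle c_e,x\rangle+\tfrac12\|x\|^2+\gamma\sum_{(t,t')\in\mathcal M}|x^t-x^{t'}|^\nu\quad\text{for }x\ge0,
$$

and $f_e(x):=+\infty$ otherwise. The unique solution $w^*$ is characterized by

$$
\lambda^*=1/(Sw^*),\qquad \lambda_i^*+\lambda_j^*\in\partial f_{ij}(w^*_{ij})\quad\text{for all } ij\in\mathcal E. \tag{3}
$$

Let $\mathcal I(m,\kappa)$ be the set of instances on $m$ nodes in which every entry of $\lambda^*$ is at most $\kappa$. Throughout, $\kappa\ge2$. The parameter $\kappa$ is controlled by the data. For instance, if $T=1$, then (3) gives $\lambda_i^*\le c_{ij}+w^*_{ij}\le c_{ij}+1/\lambda_i^*$, so $\lambda_i^*\le1+\min_jc_{ij}$.

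Define $\psi(v):=1/\max\{v,1/\kappa\}$. Let $\varphi$ be the convex function with $\varphi'=-\psi$ that equals $-\log v$ for $v\ge1/\kappa$, and set

$$
F_\kappa(w):=\sum_ef_e(w_e)+\sum_{i,t}\varphi\big((Sw)_i^t\big).
$$

Each $f_e$ is $1$-strongly convex, and $\psi$ is nonincreasing and $\kappa^2$-Lipschitz. Hence,

$$
\|x-x'\|^2\le\langle x-x',\zeta-\zeta'\rangle\quad\text{for }\zeta\in\partial f_e(x),\ \zeta'\in\partial f_e(x'), \tag{4}
$$

$$
\kappa^{-2}\|\psi(v)-\psi(v')\|^2\le-\langle\psi(v)-\psi(v'),v-v'\rangle. \tag{5}
$$

**Lemma 1.** *For every instance in $\mathcal I(m,\kappa)$, the vector $w^*$ minimizes $F_\kappa$, $\lambda^*=\psi(Sw^*)$, and $Tm\le2m\kappa^2\|w^*\|^2$. If $\tilde w$ minimizes $F_\kappa$ among the vectors that vanish outside some $\mathcal E'\subseteq\mathcal E$, then $\|\tilde w\|^2\le Tm$.*

### B. Message-Passing Methods

A method knows $m$, $\kappa$, $\varepsilon$, and the regularizer. Every node and edge holds a state of unrestricted size, and edge $e$ initially knows $c_e\in\mathbb R^T$.

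In one *round*, each node first updates its state using the states of its incident edges. Each edge then updates its state using those of its endpoints. The update maps are arbitrary and may change between rounds. After $k$ rounds, each edge computes an output $\hat w_e$ from its state. The *relative error* is $\mathbb E\|\hat w-w^*\|/\|w^*\|$.

- A **local method** works on an arbitrary candidate graph. Nodes and edges know their labels and may use randomness, but there is no other communication.
- A **symmetric method** works on the complete graph. All nodes start in the same state, and an edge starts with $c_e$ only. All nodes share one update map, as do all edges, and neighboring states are received as multisets. Every update may also read the multisets of all current node and edge states, as well as a shared random seed.

Some restriction of this kind is necessary, since labeled nodes on a complete graph learn the entire input in two rounds.

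**Remark 1.** An iteration of pADMM-GL takes $O(1)$ rounds. The weights and the variables for temporal differences reside on edges, while the degrees and their multipliers reside on nodes. The method is local for any initial point, and it is symmetric when started from constant vectors. The same holds for the basic iterations in [2], [9], [10] and for their unrollings with scalar parameters. Symmetric methods may also compute norms and inner products, which allows line searches and conjugate gradient steps. Each product by $S$ or $S^\top$ counts as at most one round.

Let $K_{\rm loc}$ and $K_{\rm sym}$ be the fewest rounds with which a local or symmetric method, respectively, attains relative error $\varepsilon$ on all instances in $\mathcal I(m,\kappa)$ to which it applies.

**Theorem 1.** *There is an absolute constant $m_0$ such that, for $m\ge m_0$, $\kappa\ge2$, $0<\varepsilon\le m^{-2}$, and $q=\kappa\log(1/\varepsilon)$,*

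$$
K_{\rm loc}=\Theta\Big(\min\big\{m,(mq^2)^{1/3}\big\}\Big),
$$

$$
K_{\rm sym}=\Theta\Big(\min\big\{m,\big(mq^2\log(2+m/q)\big)^{1/3}\big\}\Big).
$$

*For both classes, the bound $\Omega(\min\{m,(mq^2)^{1/3}\})$ holds already on static instances. The lower bound on $K_{\rm sym}$ holds already for the $\ell_1$ regularizer on consecutive slots with $T\le\log_2m$.*

Taking $\varepsilon=m^{-2}$ and using $\log(1/\mu)\ge1-\mu$ gives a limit on any quantitative version of [3, Theorem 3].

**Corollary 1.** *Let $m\ge m_0$, $a\ge0$, and $\mu\in(0,1)$. Suppose that a local or symmetric method has relative error at most $m^a\mu^{k-k_0}$ after every $k\ge k_0$ rounds, on all static instances in $\mathcal I(m,\kappa)$ to which it applies. Then,*

$$
k_0+\frac{(a+2)\log m}{1-\mu}=\Omega\Big(\min\big\{m,(m\kappa^2\log^2m)^{1/3}\big\}\Big).
$$

## III. Lower Complexity Bounds

### A. Hard Instances

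The idea is to make the learned graphs contain two parallel chains of dense bipartite blocks. A small change of cost at the start of one chain alters its weights along the whole length, while news of the change advances by only one block per round. In the time-varying case, the $\ell_1$ regularizer passes the perturbation from slot to slot. This lets the chains visit the same nodes logarithmically many times.

Fix integers $L\ge2$, $r\ge2$, and $T\in[r]$ such that $s:=2^{r-1}$ satisfies $6Ls\le m$. Put

$$
N:=TL,\qquad\Lambda:=\kappa/2,\qquad\gamma:=1/(8m).
$$

Take $\nu=1$ and $\mathcal M=\{(t,t+1):t<T\}$, and let $\mathcal G$ be complete.

*Nodes.* Form $3L$ disjoint *layers*, numbered $0,\dots,3L-1$, each a copy of $\{0,1\}^r$. Any remaining nodes belong to no layer. For a node in layer $u$, we say that its bit in position $b\in\{0,\dots,r-1\}$ has *rank* $3Lb+u$. For $0\le n\le N$ and $\sigma\in\{0,1\}$, let $Z_n^\sigma$ be the set of the $s$ nodes in layer $n\bmod3L$ whose bit of rank $n$ equals $\sigma$.

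*Links.* In slot $t$, the *links of type $\sigma$* are

- the *bundles*, namely the complete bipartite graphs between $Z_{n-1}^\sigma$ and $Z_n^\sigma$ for $(t-1)L<n\le tL$;
- the two *cliques* on $Z_{(t-1)L}^\sigma$ and $Z_{tL}^\sigma$.

These links occupy $L+1$ layers, and each node of these layers lies in exactly two links. The other $m':=m-2s(L+1)\ge6s$ nodes are *idle* in slot $t$.

*Costs.* Define reference weights $\bar w$ in each slot by

$$
\bar w_e^t:=\begin{cases}
1/(2\Lambda s),&e\text{ lies in a bundle},\\
1/(2\Lambda(s-1)),&e\text{ lies in a clique},\\
1/(\Lambda(m'-1)),&\text{both ends of }e\text{ are idle},\\
0,&\text{otherwise}.
\end{cases}
$$

Every degree then equals $1/\Lambda$. Let $\bar z_e^t:=\gamma\operatorname{sgn}(\bar w_e^{t+1}-\bar w_e^t)$ for $1\le t<T$, with $\operatorname{sgn}0=0$, and let $\bar z_e^0=\bar z_e^T=0$. Set

$$
\bar c_e^t:=2\Lambda-\bar w_e^t-\bar z_e^{t-1}+\bar z_e^t+\gamma\,\mathbb 1[\bar w_e^t=0]. \tag{6}
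$$

Finally, let $c$ be obtained from $\bar c$ by subtracting a number $\delta$ on the clique on $Z_0^1$ in slot $1$.

**Proposition 1.** *Let $\eta:=(\gamma/\kappa)\exp(-12N/(\kappa\sqrt s))$. There is a $\delta\in(0,2\gamma]$ for which the following hold.*

1. *Both $\bar c$ and $c$ are squared distances generated by $m$ signals per slot, and both instances belong to $\mathcal I(m,\kappa)$.*
2. *The solution for $\bar c$ is $\bar w$. The solution $w^*$ for $c$ has the same support and agrees with $\bar w$ on links of type $0$.*
3. *We have $|w_e^{*t}-\bar w_e^t|\ge\eta/s$ on every bundle of type $1$ in slot $t$.*
4. *We have $\|\bar w\|^2,\|w^*\|^2\le5N/\Lambda^2$.*

### B. Indistinguishability

For $1\le n<3Lr$, let $\pi_n$ be the permutation of the nodes that flips all bits of ranks $n-1$, $n$, and $n+1$. For $n\le N$, it exchanges the two bundles that end in $Z_n^0$ and $Z_n^1$.

**Lemma 2.** *Run a symmetric method on the costs $c$. If $n>k$ and the edge $e$ has an endpoint in layer $n\bmod3L$, then $e$ and $\pi_n(e)$ have the same state after $k$ rounds.*

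Combining Proposition 1 and Lemma 2 gives our lower bound.

**Theorem 2.** *Let $k\le N/2$. On the costs $c$, every $k$-round symmetric method has relative error at least*

$$
\frac1{102\,m}\exp\Big(-\frac{12N}{\kappa\sqrt s}\Big). \tag{7}
$$

*If $T=1$, then there is a connected candidate graph on which every $k$-round local method has relative error at least (7) for $c$ or for $\bar c$.*

*In particular, for $1\le k\le m/24$, every $k$-round method of either class has relative error at least*

$$
\frac1{102\,m}\exp\Big(-\frac{118\,k^{3/2}}{\kappa\sqrt m}\Big)
$$

*on some static instance in $\mathcal I(m,\kappa)$.*

**Remark 2.** The instance $c$ does not depend on the symmetric method, so tuning to the instance does not help. The static bounds extend to every $T$ and every regularizer in (1). Indeed, repeating the costs in all slots repeats the solution, and averaging the output over the slots does not increase the relative error. Lastly, the proof gives a strict inequality in (7). For a deterministic method with continuous updates, the bound therefore persists on an open set of initial points and costs.

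## IV. Matching Upper Bounds

### A. Local Methods

For an edge $e$, let $\mathcal E_K(e)$ be the set of edges with an endpoint within distance $K$ of an endpoint of $e$. In $K+1$ rounds, $e$ can collect these edges and their costs. It then minimizes $F_\kappa$ over the vectors that vanish outside $\mathcal E_K(e)$ and outputs its own block.

**Theorem 3.** *For $K\ge1$ and every instance in $\mathcal I(m,\kappa)$, this method satisfies*

$$
\|\hat w_e-w_e^*\|^2\le3Tm\exp\Big(-\frac{K^{3/2}}{\kappa\sqrt m}\Big)\quad\text{for all }e. \tag{8}
$$

*Its relative error is at most $2m^{3/2}\kappa\exp(-K^{3/2}/(2\kappa\sqrt m))$, and it is exact for $K\ge m$.*

The output $\hat w_e$ depends only on the costs in $\mathcal E_K(e)$. Thus, (8) is also a sensitivity bound within $\mathcal I(m,\kappa)$ whose exponent grows with the $3/2$ power of the distance. The reason is that a perturbation decays slowly only across large distance layers, and an $m$-node graph cannot have many of them.

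### B. Symmetric Methods

Distances carry no information on the complete graph, so we use color refinement instead. At level $0$, all nodes have the same color. The level-$l$ color of an edge consists of $c_e$ and the multiset of the level-$l$ colors of its two endpoints. The level-$(l+1)$ color of a node consists of its level-$l$ color and the multiset of the level-$l$ colors of its incident edges. Each level takes one round.

Let $P_l$ and $Q_l$ be the orthogonal projections that average node and edge vectors, respectively, over the color classes of level $l$. Their ranges increase with $l$, and the definitions give

$$
S^\top P_l=Q_lS^\top P_l,\qquad SQ_l=P_{l+1}SQ_l. \tag{9}
$$

Our symmetric method outputs the minimizer $\hat w$ of $F_\kappa$ on the range of $Q_K$. This takes $K+1$ rounds. Indeed, the multiset of node colors at level $K+1$ determines the size and cost of every edge class at level $K$, and how many edges of each class meet the nodes of each color. It therefore determines the restricted problem.

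In each node class of level $l-1$, mark one largest subclass of level $l$. Let $X_l$ be the set of nodes outside the marked subclasses. The sets $X_l$ will play the role of distance layers.

**Lemma 3.** *For every real $s\ge1$, at most $(m/s)\log_2(4s)$ indices $l\ge1$ satisfy $|X_l|\ge s$.*

To measure the part of the solution that the colors have not yet resolved, we define, for $l\ge1$,

$$
A_l:=\|(I-Q_{l-1})w^*\|^2+\kappa^{-2}\|(I-P_l)\lambda^*\|^2.
$$

This sequence is nonincreasing. The next lemma shows that it can decrease slowly only when many nodes are split off.

**Lemma 4.** *For every instance in $\mathcal I(m,\kappa)$ on the complete graph and every $l\ge1$,*

$$
A_{l+1}\le\kappa\sqrt{2|X_l|}\,(A_l-A_{l+1}).
$$

**Theorem 4.** *For $K\ge1$, every real $s\ge1$, and every instance in $\mathcal I(m,\kappa)$ on the complete graph, the symmetric method above has relative error at most*

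$$
4m\kappa^2\exp\Big(-\frac{K-1-(m/s)\log_2(4s)}{6\kappa\sqrt s}\Big).
$$

*It is exact for $K>m$.*

## V. Conclusion

For large $m$, $\kappa\ge2$, and $\varepsilon\le m^{-2}$, we have determined up to constant factors how many rounds local and symmetric methods need for the graph learning formulation (1). The result limits any strengthening of the linear convergence guarantee in [3]. It also shows that the round count of standard acceleration is not optimal when computation is unrestricted.

Two questions remain. For symmetric methods on static instances alone, our bounds differ by the factor $\log^{1/3}(2+m/q)$. We also do not know whether the optimal round counts can be attained with a constant number of scalar operations per edge, slot, and round.

## Appendix

### A. Proof of Lemma 1

Since $Sw^*\ge1/\kappa$ entrywise, we have $\lambda^*=\psi(Sw^*)$, and (3) is the optimality condition for $F_\kappa$. Moreover, $Tm/\kappa^2\le\|Sw^*\|^2\le2m\|w^*\|^2$.

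Let $\tilde\lambda:=\psi(S\tilde w)$. Then, $\tilde\lambda_i+\tilde\lambda_j\in\partial f_{ij}(\tilde w_{ij})$ for $ij\in\mathcal E'$. Since $c\ge0$, we also have $0\in\partial f_e(0)$. Summing (4) over $\mathcal E'$ and using $v\psi(v)\le1$ gives $\|\tilde w\|^2\le\langle\tilde\lambda,S\tilde w\rangle\le Tm$. ∎

### B. Proof of Proposition 1

For the regularizer at hand, (3) is equivalent to $\lambda=1/(Sw)$ together with

$$
\lambda_i^t+\lambda_j^t=c_e^t+w_e^t+z_e^{t-1}-z_e^t-\xi_e^t\qquad(e=ij). \tag{10}
$$

Here, $w,\xi\ge0$, $\xi_e^tw_e^t=0$, and $z_e^0=z_e^T=0$. For $1\le t<T$, we need $|z_e^t|\le\gamma$, with $z_e^t=\gamma\operatorname{sgn}(w_e^{t+1}-w_e^t)$ whenever the two weights differ.

By (6), these conditions hold for $\bar c$ and $\bar w$ with $\lambda\equiv\Lambda$, $z=\bar z$, and $\xi_e^t=\gamma\mathbb 1[\bar w_e^t=0]$. We now construct the solution for $c$, working backward from the far end of the chain.

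*1) Step 1: A recursion.* Number the links of type $1$ along the chain by $0,\dots,J$, where $J:=T(L+1)$. The clique on $Z_{tL}^1$ is link $t(L+1)$. For $0<t<T$, it is *shared* by slots $t$ and $t+1$.

For $(t-1)L\le n\le tL$, we call the set $Z_n^1$ in slot $t$ *joint* $n+t$. Thus, the nodes of joint $j\in[J]$ lie in links $j-1$ and $j$.

Let $\mu_j:=1/s$ for bundles, $\mu_j:=1/(s-1)$ for shared cliques, and $\mu_J:=1/(2(s-1))$. Starting from $p_J:=\eta$ and $g_{J+1}:=0$, define for $j=J,\dots,1$

$$
g_j:=g_{j+1}+\mu_jp_j,\qquad p_{j-1}:=p_j+\frac{g_j}{\Lambda(\Lambda+(-1)^jg_j)}. \tag{11}
$$

We claim that

$$
\eta\le p_j\le\gamma/\kappa,\qquad 0<g_j\le\gamma/2. \tag{12}
$$

To see this, put $h:=2/(\Lambda\sqrt s)$ and $B_j:=\max\{p_j,\sqrt s\,g_{j+1}/\Lambda\}$. Since $J\le3N/2$, we have $\eta e^{2hJ}\le\gamma/\kappa$.

Suppose inductively that $p_j\ge\eta$, $g_{j+1}\ge0$, and $B_j\le\eta e^{2h(J-j)}$ for some $j\ge1$. As $\mu_j\le2/s$, we obtain

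$$
0<\sqrt s\,g_j/\Lambda\le(1+h)B_j\le\gamma/\kappa.
$$

Hence, $g_j\le\gamma/2\le\Lambda/2$, and so

$$
p_j\le p_{j-1}\le B_j+2g_j/\Lambda^2\le\big(1+h(1+h)\big)B_j.
$$

It follows that $B_{j-1}\le e^{2h}B_j$, which proves (12).

*2) Step 2: Optimality.* Obtain $w^*$ from $\bar w$ by adding $(-1)^jp_j/s$ to every edge of link $j$ if it is a bundle, and $(-1)^jp_j/(s-1)$ if it is a clique. Set the multiplier to $\Lambda+(-1)^jg_j$ on joint $j$ and to $\Lambda$ elsewhere. The degree on joint $j$ is

$$
\frac1\Lambda-(-1)^j(p_{j-1}-p_j)=\frac1{\Lambda+(-1)^jg_j}
$$

by (11), so $\lambda=1/(Sw^*)$. All multipliers are at most $\kappa$.

Next, we check that the signs of all temporal differences are unchanged. By (12), every link edge has weight at least $1/(4\Lambda s)$. This exceeds the idle weight, since $m'-1>4s$. The layers used in slots $t$ and $t+1$ have only layer $tL\bmod3L$ in common. Hence, an edge that lies in a link in both slots lies in a clique on $Z_{tL}^0$ or $Z_{tL}^1$, and its two weights are equal. An edge that lies in a link in just one of the two slots is strictly heavier in that slot. All other edges keep their weights.

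We may thus keep $z=\bar z$, except on the shared cliques, where we are free to choose $z_e^t\in[-\gamma,\gamma]$. We verify (10) by subtracting the corresponding equation for $\bar w$.

- On bundle $j$, we need $g_j-g_{j+1}=p_j/s$. On link $J$, we need $2g_J=p_J/(s-1)$. Both hold by (11).
- On the shared clique $j=t(L+1)$, where $\bar z_e^t=0$, we need

$$
2(-1)^jg_j=\frac{(-1)^jp_j}{s-1}-z_e^t,\qquad -2(-1)^jg_{j+1}=\frac{(-1)^jp_j}{s-1}+z_e^t.
$$

  By (11), both equations hold with $z_e^t=-(-1)^j(g_j+g_{j+1})$. By (12), $|z_e^t|\le\gamma$.
- On link $0$, we need $-2g_1=-\delta+p_0/(s-1)$. We take this as the definition of $\delta$. Then, $0<\delta\le2\gamma$.
- On an edge of weight zero, the left-hand side of (10) changes by at most $\gamma$, so the slack $\xi_e^t$ stays nonnegative.
- On all remaining edges, nothing changes.

This proves Claims 2 and 3, as well as membership in $\mathcal I(m,\kappa)$.

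*3) Step 3: Signals and norms.* Fix a slot, and write either cost vector as $2\Lambda+\gamma-R_{ij}$, where $R$ is symmetric with zero diagonal. By (6), $|R_{ij}|\le\bar w_{ij}^t+5\gamma$. Every absolute row sum of $R$ is therefore at most $1/\Lambda+5/8<2\Lambda$.

Hence, $\frac12((2\Lambda+\gamma)I+R)$ is positive definite and is the Gram matrix of vectors $x_1,\dots,x_m\in\mathbb R^m$. These satisfy $\|x_i-x_j\|^2=2\Lambda+\gamma-R_{ij}$, which completes Claim 1.

Each of the $2(L+2)$ links of a slot contributes at most $1/\Lambda^2$ to the squared norm, and so do the idle nodes together. Claim 4 follows from $T(2L+5)\le5N$. ∎

### C. Proof of Lemma 2

Fix the random seed. We first show that

$$
c_{ij}=c_{\pi_n(i)\pi_n(j)}\quad\text{if }i\text{ lies in layer }n\bmod3L\text{ and }j\ne i. \tag{13}
$$

The vector $\bar c_{ij}$ is a function of $\bar w_{ij}$. The latter is determined by the layers of $i$ and $j$ and by equality tests between a bit of $i$, of some rank $n'$, and a bit of $j$, of rank $n''$ with $|n'-n''|\le1$. If $n'=n$, then $\pi_n$ flips both bits. Otherwise, $|n'-n|\ge3L\ge6$, and it flips neither. All test outcomes are thus preserved.

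The difference $c-\bar c$ involves only edges inside layer $0$ and depends only on bits of rank $0$. If $i$ lies in layer $0$, then $n\ge3L$, and these bits are not flipped. This proves (13).

We now prove by induction on $k$ that flipping a bit of rank at least $k$ in a node does not change its states in rounds $0,\dots,k$. The case $k=0$ holds by definition.

Suppose that the statement holds for $k$, and let $n>k$. The permutation $\pi_n$ flips at most one bit of each node, and this bit has rank at least $k$. It therefore preserves all node states through round $k$.

Within a fixed run, the global multisets are common to all updates. The state of an edge is thus a function of its cost and the unordered state histories of its endpoints. By (13), the edges $ij$ and $\pi_n(i)\pi_n(j)$ have the same state after round $k$ whenever $i$ lies in layer $n\bmod3L$. This is the conclusion of the lemma.

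It also shows that $i$ and $\pi_n(i)$ receive the same multiset in round $k+1$. Since $\pi_n(i)$ is $i$ with its bit of rank $n$ flipped, the induction is complete. ∎

### D. Proof of Theorem 2

For a symmetric method, Lemma 2 shows that paired edges in the two bundles ending in $Z_n^0$ and $Z_n^1$ have equal outputs for $k<n\le N$. By Proposition 1, their optimal weights in the relevant slot differ by at least $\eta/s$. There are $s^2$ pairs for each $n$, so

$$
\|\hat w-w^*\|^2\ge(N-k)\eta^2/2\ge N\eta^2/4.
$$

For a local method, let $T=1$. Give height $n$ to the nodes of layer $n\le L$, and height $L+1$ to the idle nodes. Let $\mathcal G$ join all pairs whose heights differ by at most one. This graph is connected and contains the support of both solutions, so they remain optimal.

The costs $c$ and $\bar c$ differ only between nodes of height $0$. Use the same random bits for both inputs. By induction, after $k$ rounds the states agree at all nodes of height at least $k$ and on all edges between such nodes. In particular, the outputs agree on the bundles with $n>k$, where $w^*-\bar w$ has norm at least $\eta\sqrt{N/2}$. By the triangle inequality, the expected error is at least $\eta\sqrt{N/8}$ for one of the two inputs.

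In both cases, Claim 4 of Proposition 1 shows that the relative error is at least

$$
\frac{\Lambda\eta}{2\sqrt{10}}=\frac1{32\sqrt{10}\,m}\exp\Big(-\frac{12N}{\kappa\sqrt s}\Big),
$$

which exceeds (7).

For the last assertion, take $T=1$ and $L=2k$, and let $s$ be the largest power of two with $s\le m/(12k)$. Then, $s\ge\max\{2,m/(24k)\}$, and $24\sqrt{24}<118$. ∎

### E. Proof of Theorem 3

Fix $e$. Let $Y_l$ be the set of nodes at distance $l$ from the set of endpoints of $e$. Write $V_l:=Y_0\cup\dots\cup Y_l$ and $\mathcal E_l:=\mathcal E_l(e)$. Let $\tilde w$ be the minimizer computed by $e$, and put $x:=w^*-\tilde w$ and $y:=\lambda^*-\psi(S\tilde w)$. Define

$$
H_l:=\sum_{f\in\mathcal E_{l-1}}\|x_f\|^2+\kappa^{-2}\sum_{i\in V_l}\|y_i\|^2.
$$

For $1\le l\le K$, sum (4) over the edges of $\mathcal E_l$ and (5) over the nodes of $V_l$. All terms involving $y_i$ with $i\in V_l$ cancel on the right-hand side, which leaves

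$$
H_l\le\sum_{\substack{ij\in\mathcal E\\ i\in Y_l,\ j\in Y_{l+1}}}\langle x_{ij},y_j\rangle.
$$

Each $j$ occurs in at most $|Y_l|$ terms. By the Cauchy–Schwarz inequality,

$$
H_l\le\Big(\sum_{f\in\mathcal E_l\setminus\mathcal E_{l-1}}\|x_f\|^2\Big)^{1/2}\Big(|Y_l|\sum_{j\in Y_{l+1}}\|y_j\|^2\Big)^{1/2}\le\frac{\kappa\sqrt{|Y_l|}}2\,(H_{l+1}-H_l).
$$

If some $Y_l$ with $1\le l\le K$ is empty, then $\|x_e\|^2\le H_1\le H_l=0$. This always happens when $K\ge m$.

Otherwise, since $\kappa\ge2$ and $1+u\ge e^{u/2}$ on $[0,1]$, we have $H_{l+1}\ge H_l\exp(1/(\kappa\sqrt{|Y_l|}))$. Since $\sum_l|Y_l|\le m$, Jensen's inequality gives

$$
\sum_{l=1}^K|Y_l|^{-1/2}\ge K^{3/2}/\sqrt m.
$$

The vectors $w^*$ and $\tilde w$ are nonnegative, so $\|x\|^2\le2Tm$ by Lemma 1. The entries of $y$ lie in $[-\kappa,\kappa]$. Hence, $H_{K+1}\le3Tm$, and (8) follows. Summing (8) over at most $m^2/2$ edges and using $Tm\le2m\kappa^2\|w^*\|^2$ gives the bound on the relative error. ∎

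### F. Proof of Lemma 3

Call a set *large* if it has at least $s$ nodes. The distinct large sets that occur as color classes form a forest under inclusion. Its leaves are disjoint, so there are at most $m/s$ of them.

If $X_l$ contains a large class of level $l$, then some class splits at that level into at least two large subclasses. Such levels correspond to distinct branching vertices of the forest, so their number is at most $m/s$.

At any other level, each node of $X_l$ sees its class shrink by a factor of at least two, to a size below $s$. This happens at most $1+\log_2s$ times per node. The sizes $|X_l|$ at these levels thus sum to at most $m(1+\log_2s)$, and at most $(m/s)(1+\log_2s)$ of them are $s$ or more. Adding the two counts proves the lemma. ∎

### G. Proof of Lemma 4

We use the following identity for vectors indexed by a class $C$, where bars denote averages over $C$:

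$$
\sum_{u\in C}\langle a_u-\bar a,b_u-\bar b\rangle=\frac1{2|C|}\sum_{u,u'\in C}\langle a_u-a_{u'},b_u-b_{u'}\rangle. \tag{14}
$$

*1) Step 1: A norm bound.* We claim that

$$
\|(I-P_l)Sy\|^2\le8|X_l|\,\|y\|^2\quad\text{whenever }y=Q_ly. \tag{15}
$$

Let $i$ and $i'$ have the same color at level $l$. Then, there is a bijection $j\mapsto j'$ from $\mathcal V\setminus\{i\}$ to $\mathcal V\setminus\{i'\}$ such that $c_{ij}=c_{i'j'}$ and such that $j$ and $j'$ have the same color at level $l-1$.

If neither $j$ nor $j'$ lies in $X_l$, then both lie in the same marked subclass. In that case, $ij$ and $i'j'$ have the same color at level $l$, and $y_{ij}=y_{i'j'}$. At most $2|X_l|$ pairs remain. With $\omega_i:=\sum_j\|y_{ij}\|^2$, the Cauchy–Schwarz inequality gives

$$
\|(Sy)_i-(Sy)_{i'}\|^2\le4|X_l|(\omega_i+\omega_{i'}).
$$

Applying (14) to each node class and using $\sum_i\omega_i=2\|y\|^2$ proves (15).

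*2) Step 2: The energy inequality.* Edges of the same color have the same function $f_e$. Apply (4) to pairs of such edges and (5) to pairs of nodes of the same color. By (3) and (14),

$$
\|(I-Q_l)w^*\|^2\le\langle(I-Q_l)w^*,S^\top\lambda^*\rangle,
$$

$$
\kappa^{-2}\|(I-P_l)\lambda^*\|^2\le-\langle(I-P_l)\lambda^*,Sw^*\rangle.
$$

The left-hand sides add up to at least $A_{l+1}$. By the first identity in (9), the right-hand sides add up to

$$
\langle P_l\lambda^*,Sw^*\rangle-\langle\lambda^*,SQ_lw^*\rangle=-\langle\lambda^*,(I-P_l)SQ_lw^*\rangle.
$$

Put $y:=(Q_l-Q_{l-1})w^*$ and $v:=(P_{l+1}-P_l)\lambda^*$. By the second identity in (9), we have $(I-P_l)SQ_lw^*=(I-P_l)Sy$, and this vector lies in the range of $P_{l+1}-P_l$. Together with (15), this yields

$$
A_{l+1}\le-\langle v,(I-P_l)Sy\rangle\le\sqrt{8|X_l|}\,\|y\|\,\|v\|\le\kappa\sqrt{2|X_l|}\,\big(\|y\|^2+\kappa^{-2}\|v\|^2\big).
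$$

Since the projections are nested, the expression in parentheses equals $A_l-A_{l+1}$. ∎

### H. Proof of Theorem 4

If $|X_l|<s$, then Lemma 4 gives

$$
A_{l+1}\le\frac{A_l}{1+1/(\kappa\sqrt{2s})}\le A_l\exp\Big(-\frac1{3\kappa\sqrt s}\Big).
$$

By Lemma 1, $A_1\le\|w^*\|^2+Tm\le3m\kappa^2\|w^*\|^2$. Lemma 3 therefore implies

$$
A_K\le3m\kappa^2\|w^*\|^2\exp\Big(-\frac{K-1-(m/s)\log_2(4s)}{3\kappa\sqrt s}\Big). \tag{16}
$$

The number of node classes can increase at most $m-1$ times, so $X_l=\emptyset$ for some $l\le m$. By Lemma 4, $A_K=0$ for $K>m$.

It remains to bound the error in terms of $A_K$. Let $x:=(I-Q_K)w^*$. By Jensen's inequality, replacing $w^*$ with $Q_Kw^*$ does not increase $\sum_ef_e$. By (9), $\langle P_K\lambda^*,Sx\rangle=0$. Since $\varphi'$ is $\kappa^2$-Lipschitz,

$$
\begin{aligned}
F_\kappa(Q_Kw^*)-F_\kappa(w^*)&\le\langle(I-P_K)\lambda^*,Sx\rangle+\tfrac{\kappa^2}2\|Sx\|^2\\
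&\le\big(\kappa\sqrt{m/2}+m\kappa^2\big)A_K\le2m\kappa^2A_K.
\end{aligned}
$$

The function $F_\kappa$ is $1$-strongly convex, and $F_\kappa(\hat w)\le F_\kappa(Q_Kw^*)$. Hence, $\|\hat w-w^*\|^2\le4m\kappa^2A_K$. Combining this with (16) completes the proof. ∎

### I. Proof of Theorem 1

Put $\varrho:=m/q$ and $\ell:=\log(2+\varrho)$.

*1) Upper bounds.* If $q>m$, then both expressions in the theorem are of order $m$, and Theorems 3 and 4 give exact solutions within $m+2$ rounds.

Suppose that $q\le m$. Then, $\kappa\le m$, so the prefactors $2m^{3/2}\kappa$ and $4m\kappa^2$ are at most $m^4\le\varepsilon^{-2}$. In Theorem 3, it suffices to take $K\ge(6q\sqrt m)^{2/3}$. In Theorem 4, it suffices to take

$$
K\ge1+(m/s)\log_2(4s)+18q\sqrt s.
$$

With $s=(\varrho\ell)^{2/3}\ge1$, the right-hand side is $O((mq^2\ell)^{1/3})$. Both round counts are also $O(m)$ in this range.

*2) Lower bounds.* For $m\ge102^2$, we have $102m\le\varepsilon^{-3/4}$. Hence, (7) exceeds $\varepsilon$ whenever

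$$
N<q\sqrt s/48. \tag{17}
$$

We use two choices for the number of slots: $T(s)=1$, and $T(s)=\log_2(2s)=r$. For either choice, let $s\ge2$ be the smallest power of two with $s^{3/2}\ge9\varrho\,T(s)$. Set $T:=T(s)$ and $L:=\lfloor m/(6s)\rfloor$.

By minimality, $s=O(1+\varrho^{2/3})$ for the first choice. For the second choice, $s=O(1+(\varrho\ell)^{2/3})$, and $s^{3/2}\ge9\varrho$ gives $T=\Omega(\ell)$.

In both cases, $s=O((m\log m)^{2/3})$. For large $m_0$, we therefore have $L\ge2$, $L\ge m/(12s)$, and $T\le\log_2m$. Moreover,

$$
N\le\frac{T\varrho q}{6s}\le\frac{q\sqrt s}{54},
$$

so (17) holds. By Theorem 2, more than $N/2\ge Tm/(24s)$ rounds are needed.

For the first choice, this is $\Omega(\min\{m,(mq^2)^{1/3}\})$ and applies to both classes. For the second choice, it is $\Omega(\min\{m,(mq^2\ell)^{1/3}\})$ and applies to symmetric methods. ∎
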